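# Polynomial Approximations of Minimization Problems in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization problems on a real Banach space can be identified with lower semicontinuous functions and compared in the Attouch-Wets distance. In infinite dimensions, the piecewise constant functions on a given sequence of finite partitions are never dense in this distance. We show that the continuous polynomials are dense if and only if the space admits a separating polynomial, as every Hilbert space does. In such a space of infinite dimension, the worst-case epigraphical error on the unit ball for degree $m$ has exact order $1/m$. In every $n$-dimensional normed space it has exact order $\min\{1,n/m\}$. For infinite-dimensional spaces with an unconditional basis, we prove that epi-splines of order $m$ on some fixed sequence of finite partitions are dense if and only if the polynomials of degree at most $m$ form a nonseparable space. On $\ell_p$, $1\le p<\infty$, this means $m\ge p$. On $\ell_2$ with convex cells, the least order is four.

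**Keywords:** Attouch-Wets distance, epi-splines, separating polynomial, interpolation, lower bounds, rate of convergence.

## 1 Introduction

A class of simple functions can stand in for all minimization problems if it is dense among the lower semicontinuous (lsc) functions in a distance that controls solutions. Royset [15] shows that the Attouch-Wets (aw) distance [2] provides such control on every metric space. He approximates lsc functions by epi-splines, which are constant on the cells of a finite partition, and bounds the error by the meshsize [15, Theorems 5.8 and 5.9]. On complete spaces this requires compact balls [15, Proposition 5.10], so it does not reach infinite-dimensional Banach spaces. Higher-order epi-splines, with polynomial pieces, are mentioned there and set aside.

In this paper, we determine how far the results improve with higher orders. On an infinite-dimensional Banach space with a separating polynomial, one cell is enough: polynomials of degree $m$ approximate every lsc function on the unit ball with epigraphical error $O(1/m)$, and this rate is optimal. In dimension $n$, the optimal error has order $\min\{1,n/m\}$. Thus a small error $\varepsilon$ requires degree of order $n/\varepsilon$ in $\mathbb R^n$, but only of order $1/\varepsilon$ in $\ell_2$. If the order is fixed and the number of cells grows, we find the least order that gives density on each infinite-dimensional space with an unconditional basis.

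The earlier results of this kind known to us are finite-dimensional. They include epi-splines of arbitrary order [18], piecewise affine functions and covering numbers [16], polynomial sublevel sets [10], and Sendov's rate $(\log m)/m$ for Hausdorff approximation of graphs over an interval [19].

In infinite dimensions, attention has gone to uniform approximation, where polynomials fail. Nemirovskii and Semenov [14] exhibit a uniformly continuous function on the ball of $\ell_2$ that is not a uniform limit of polynomials. Kurzweil [12] introduced separating polynomials to obtain uniform approximation by analytic functions; see [3, 20] for later developments. In the aw-distance, his condition gives approximation by polynomials themselves, and it is also necessary.

The reason is that an epigraphical approximation only has to take the right values on a net, and we may choose the net. In infinite dimensions, each of its points can be moved slightly in a direction of its own, and a polynomial of low degree can then recognize the point. The resulting polynomials have infinitely many coefficients, so the results concern approximation power rather than computation.

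Section 2 fixes notation, and Section 3 constructs the nets. Section 4 treats polynomials and Section 5 epi-splines of bounded order. An appendix contains three of the proofs.

## 2 Background

Let $X\ne\{0\}$ be a real Banach space, with closed balls $\mathbb B(x,\rho)$ and $\mathbb B_\rho:=\mathbb B(0,\rho)$. We write $\text{lsc-fcns}(X)$ for the lsc functions $f:X\to[-\infty,\infty]$ with $f\not\equiv\infty$. The indicator $\iota_C$ is $0$ on $C$ and $\infty$ elsewhere. With the maximum norm on $X\times\mathbb R$, the aw-distance is

$$\mathsf d(f,g):=\int_0^\infty e^{-\rho}\sup_{\|z\|\le\rho}\big|\operatorname{dist}(z,\operatorname{epi}f)-\operatorname{dist}(z,\operatorname{epi}g)\big|\,d\rho .$$

As in [15, Theorem 5.9], rates are measured by $\hat{\mathsf d}_\rho(f,g)$, the infimum of those $\eta\ge0$ for which

$$\inf\nolimits_{\mathbb B(x,\eta)}g\le\max\{f(x),-\rho\}+\eta\quad\text{whenever }x\in\mathbb B_\rho,\ f(x)\le\rho, \tag{1}$$

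and the same holds with $f$ and $g$ interchanged. This quantity carries a superscript $0$ in [15]. It is nondecreasing in $\rho$ and equals the truncated Hausdorff distance between the epigraphs [17, Proposition 4.1]. By [15, Propositions 3.1 and 3.2], $\mathsf d(f^\nu,f)\to0$ if and only if $\hat{\mathsf d}_\rho(f^\nu,f)\to0$ for every $\rho$.

Let $\text{poly}_m(X)$ be the space of continuous real polynomials of degree at most $m$, with the supremum norm on $\mathbb B_1$. A bounded subset of it is uniformly bounded and uniformly Lipschitz on every ball, and its pointwise limits belong to $\text{poly}_m(X)$. These facts follow from the polarization formula.

A continuous polynomial $Q$ is *separating* if $Q(0)=0$ and $\inf_{\|x\|=1}|Q(x)|>0$. Summing suitable even powers of its homogeneous parts gives a homogeneous polynomial $\pi$, of some degree $\kappa$, with

$$\pi(x)\ge\|x\|^\kappa\quad\text{for all }x\in X. \tag{2}$$

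Hilbert spaces and finite-dimensional spaces have such a $\pi$ with $\kappa=2$. The spaces $\ell_p$ and $L_p$ have one when $p$ is an even integer.

A *partition* $\mathcal R=\{R_k\}_{k=1}^N$ is a finite family of disjoint open sets, called cells, whose closures cover $X$. Following the constructions in [15, 18], the *epi-splines of order $m$* on $\mathcal R$ are the functions

$$s(x)=\min\{P_k(x):x\in\operatorname{cl}R_k\},\qquad P_1,\dots,P_N\in\text{poly}_m(X).$$

They form the family $\text{e-spl}_m(\mathcal R)$. We study

$$E_{m,N}(X):=\inf_{\mathcal R}\ \sup_{f\in\text{lsc-fcns}(X)}\ \inf_{s\in\text{e-spl}_m(\mathcal R)}\hat{\mathsf d}_1(s,f),$$

where $\mathcal R$ has at most $N$ cells. The partition is thus chosen before $f$. The error for polynomials is $E_m(X):=E_{m,1}(X)$. One of the constants $s\equiv1$ and $s\equiv2$ always has $\hat{\mathsf d}_1(s,f)\le2$, so $E_{m,N}(X)\le2$.

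Nothing is lost by taking $\rho=1$, because the substitution $f\mapsto f(\rho\,\cdot)/\rho$ shows that the error at radius $\rho$ is $\rho E_{m,N}(X)$. In particular, a worst-case error below $\nu^{-2}$ at radius $1$ gives, after dilation, an error below $1/\nu$ at radius $\nu$. Worst-case errors that tend to zero therefore imply density in the aw-distance.

An *$\varepsilon$-net* is a bounded set $A\subset X$ such that the balls $\mathbb B(a,\varepsilon)$, $a\in A$, cover $\mathbb B_1$. A set is *$\varepsilon$-separated* if its points have mutual distances at least $\varepsilon$. For $v:A\to[-1,2]$ and $\delta\in(0,1)$, we say that an epi-spline $s$ *$\delta$-fits* $v$ if

(a) $s(a)=v(a)$ for all $a\in A$, and

(b) for every $x\in X$ with $s(x)\le1$, some $a\in A$ has $\|x-a\|\le\delta$ and $v(a)\le s(x)+\delta$.

**2.1 Lemma** (approximation from a net) *Let $A$ be an $\varepsilon$-net, $f\in\text{lsc-fcns}(X)$, and*

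$$v(a):=\min\big\{2,\max\{-1,\inf\nolimits_{\mathbb B(a,\varepsilon)}f\}\big\}.$$

*If $s$ $\delta$-fits $v$, then $\hat{\mathsf d}_1(s,f)\le\varepsilon+\delta$.*

**Proof.** If $x\in\mathbb B_1$, take $a\in A\cap\mathbb B(x,\varepsilon)$. Then $s(a)=v(a)\le\max\{f(x),-1\}$. Conversely, if $s(x)\le1$, take $a$ from (b). Since $v(a)<2$,

$$\inf\nolimits_{\mathbb B(x,\varepsilon+\delta)}f\le\inf\nolimits_{\mathbb B(a,\varepsilon)}f\le v(a)\le s(x)+\delta.\qquad\square$$

## 3 Interpolating Nets

We need nets on which arbitrary bounded data can be interpolated with low degree. Call a family $\{Q_a\}\subset\text{poly}_m(X)$ *summable* if $\sum_a|Q_a|$ is bounded on every ball. Then $\sum_a Q_aF_a\in\text{poly}_{m+j}(X)$ for every bounded family $\{F_a\}\subset\text{poly}_j(X)$.

**3.1 Definition** (interpolating set) *A bounded set $A$ is $m$-interpolating if there is a summable family $\{L_a\}_{a\in A}\subset\text{poly}_m(X)$ with $L_a(a)=1$ and $L_a=0$ on $A\setminus\{a\}$.*

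**3.2 Lemma** (diagonal dominance) *A bounded set $A$ is $m$-interpolating if some summable family $\{Q_a\}_{a\in A}\subset\text{poly}_m(X)$ satisfies*

$$Q_b(b)=1\quad\text{and}\quad\sum\nolimits_{a\ne b}|Q_a(b)|\le1/2\qquad\text{for all }b\in A.$$

**Proof.** Let $Q(x)=(Q_a(x))_{a\in A}\in\ell_1(A)$. Let $T$ be the operator on $\ell_1(A)$ that sends the $b$th unit vector to $Q(b)$. Its distance to the identity is at most $1/2$, so it has an inverse of norm at most $2$. Define $L_a(x)$ as the $a$th coordinate of $T^{-1}Q(x)$. Each $L_a$ is a combination of the $Q_b$ with bounded coefficients and takes the required values on $A$. Moreover, $\sum_a|L_a|\le2\sum_a|Q_a|$. $\square$

The directions in which points will be moved come from the following systems. We write $\operatorname{dens}X$ for the least cardinality of a dense subset of $X$.

**3.3 Definition** ($q$-system) *Let $X$ be infinite-dimensional and $1\le q<\infty$. A $q$-system with constant $K$ is a biorthogonal family $\{(e_i,y_i)\}_{i\in I}\subset X\times X^*$ with $|I|=\operatorname{dens}X$, $\|e_i\|\le1$, and*

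$$\Big(\sum\nolimits_{i\in I}|y_i(x)|^q\Big)^{1/q}\le K\|x\|\quad\text{for all }x\in X.$$

An orthonormal basis gives a $2$-system, and the unit vectors of $\ell_p$ give a $p$-system.

**3.4 Lemma** (existence of systems) *Every infinite-dimensional Banach space with a separating polynomial has a $q$-system for some $q$.*

**Proof.** See the appendix. $\square$

The main construction splits $I$ into classes. Each $x\in\mathbb B_1$ is small on some class, and an added coordinate in that class identifies the point. (A related covering by cylinders appears in Kadets [11].) A polynomial must also be told which class was used. We choose the class through a sequence of subdivisions and record each choice by rounding one coordinate. These coordinates have geometrically shrinking ranges, so the degrees needed to read them form a convergent series.

**3.5 Theorem** (interpolating nets) *Suppose that $X$ has a $q$-system with constant $K$. Let $r=\lceil q\rceil$ and $b=4^r$. For every $N\in\mathbb N$ and $\varepsilon\in(0,1]$, some $\varepsilon$-net is a union of $N$ sets that are $m$-interpolating, for an integer*

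$$m\le r+\frac{16bK}{\varepsilon N^{1/q}}.$$

**Proof.** Set $R=KN^{-1/q}$, and let $h\ge0$ be the least integer with $R4^{-h}\le\varepsilon/8$. If $h\ge1$, then $h\le4^{h-1}<8R/\varepsilon$. Thus $h\le8R/\varepsilon$ in all cases.

Split $I$ into $N$ classes of cardinality $|I|$, which form level $0$. From each class $J$ of level $l<h$, remove one index $i(J)$. Split the remainder into $b$ classes of cardinality $|I|$, numbered $0,\dots,b-1$, which belong to level $l+1$. Put $\|x\|_J=(\sum_{i\in J}|y_i(x)|^q)^{1/q}$.

Let $D$ be dense in $\mathbb B_1$, with $|D|\le|I|$. Since $b^{1/q}\ge4$, the pigeonhole principle gives, for every $x\in D$, classes $J_0(x)\supset\dots\supset J_h(x)$ of levels $0,\dots,h$ with

$$\|x\|_{J_l(x)}\le R4^{-l}. \tag{3}$$

Choose $\lambda(x)\in J_h(x)$ so that $\lambda$ is injective on $D$.

We first define the net. For $l<h$, let $g_l=\varepsilon2^{-l}/(2b)$, and let $j_l(x)$ be the number of $J_{l+1}(x)$ within $J_l(x)$. Choose $t_l(x)$ with

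$$|t_l(x)|\le bg_l/2,\qquad y_{i(J_l(x))}(x)+t_l(x)\in g_l\big(j_l(x)+b\mathbb Z\big),$$

and put

$$a(x)=x+\sum_{l<h}t_l(x)\,e_{i(J_l(x))}+\big(\varepsilon/4-y_{\lambda(x)}(x)\big)e_{\lambda(x)} .$$

The indices in this formula are distinct. By (3), $\|a(x)-x\|\le\varepsilon/2+3\varepsilon/8$. Hence the points $a(x)$ form an $\varepsilon$-net. We divide them into $N$ sets according to $J_0(x)$.

Next, we construct polynomials that detect $J_h(x)$. The number $y_{i(J_l(x))}(a(x))$ belongs to

$$Z_l=\{ng_l:\ n\in\mathbb Z,\ |ng_l|\le R4^{-l}+bg_l/2\}.$$

Let $\chi_{l,j}$ be the univariate Lagrange polynomial on $Z_l$ that equals $1$ at the nodes with $n\equiv j \pmod b$ and $0$ at the others. Its degree is at most $|Z_l|-1\le4bR2^{-l}/\varepsilon+b$. Define

$$H_x(z)=\prod_{l<h}\chi_{l,j_l(x)}\big(y_{i(J_l(x))}(z)\big),\qquad Q_x(z)=H_x(z)\big(4y_{\lambda(x)}(z)/\varepsilon\big)^r .$$

The degree of $Q_x$ is at most $r+8bR/\varepsilon+bh\le r+16bR/\varepsilon$. The family $\{Q_x\}$ is summable, because there are only finitely many different $H_x$, $\lambda$ is injective, and $r\ge q$.

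Finally, let $x,x'\in D$ have $J_0(x)=J_0(x')$. If $J_h(x)=J_h(x')$, then $H_x(a(x'))=1$. Otherwise, there is an $l$ with $J_l(x)=J_l(x')$ and $j_l(x)\ne j_l(x')$, and the $l$th factor of $H_x(a(x'))$ vanishes. Moreover, $y_{\lambda(x')}(a(x'))=\varepsilon/4$, while $y_i(a(x'))=y_i(x')$ for the other $i\in J_h(x')$. Consequently $Q_{x'}(a(x'))=1$ and

$$\sum_{x\ne x',\ J_0(x)=J_0(x')}|Q_x(a(x'))|\le\big(4\|x'\|_{J_h(x')}/\varepsilon\big)^r\le\tfrac12 .$$

In particular, the points $a(x)$ with a common $J_0(x)$ are distinct, and Lemma 3.2 applies to each of the $N$ sets. $\square$

## 4 Approximation by Polynomials

A separating polynomial turns interpolation into epigraphical approximation, by means of a penalty that vanishes on the net.

**4.1 Lemma** (polynomial fit) *Suppose that (2) holds and that $A$ is $m$-interpolating. For every $v:A\to[-1,2]$ and $\delta\in(0,1)$, some polynomial of degree at most $\max\{4m,2m+\kappa\}$ $\delta$-fits $v$. It suffices that $\{L_a^2\}$, rather than $\{L_a\}$, be summable.*

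**Proof.** Put $\sigma=\sum_aL_a^2$ and $V=\sum_av(a)L_a^2$. For $M\ge12$, define

$$P(x)=V(x)+M(1-\sigma(x))^2+M\sum_aL_a(x)^2\,\pi(x-a).$$

This polynomial has the stated degree, and $P=V=v$ on $A$.

Suppose that $P(x)\le1$. Since $V\ge-\sigma$, the last two terms add up to at most $1+\sigma(x)$. The inequality $12(1-\sigma(x))^2\le1+\sigma(x)$ forces $1/2<\sigma(x)<3/2$. Hence some $a\in A$ has $\pi(x-a)\le5/M$, and so $\|x-a\|\le(5/M)^{1/\kappa}\le1$. If $\Lambda$ is a Lipschitz constant of $V$ on $A+\mathbb B_1$, then

$$v(a)\le V(x)+\Lambda(5/M)^{1/\kappa}\le P(x)+\Lambda(5/M)^{1/\kappa}.$$

Thus (b) holds when $M$ is large. $\square$

The lower bound rests on the fact that the zeros of a polynomial cannot be too dense. For Euclidean balls, Glazyrin, Karasev, and Polyanskii [8] prove this with the sharp constant, building on work of Ortega-Moreno and Zhao. We adapt their idea of maximizing the polynomial against a weight.

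**4.2 Lemma** (zero-free balls) *If $X$ has a separating polynomial, there is $c_0>0$ such that every nonzero $F\in\text{poly}_m(X)$, $m\ge1$, has no zero in some ball $\mathbb B(x,c_0/m)$ with $x\in\mathbb B_{1/2}$.*

**Proof.** See the appendix. $\square$

**4.3 Theorem** (lower bound) *If $X$ is infinite-dimensional and has a separating polynomial, there is $c>0$ such that*

$$E_{m,N}(X)\ge\frac{c}{mN^3}\quad\text{for all }m,N\ge1.$$

**Proof.** Suppose that $E_{m,N}(X)<\varepsilon\le1/8$, and fix a partition with at most $N$ cells whose worst-case error is below $\varepsilon$. By Riesz's lemma, there are $1$-separated unit vectors $u_0,\dots,u_N$. Let $A$ be a maximal $9\varepsilon$-separated subset of $\mathbb B_{1/2}$. The closed sets $A_l=A+3\varepsilon u_l$ have mutual distances at least $3\varepsilon$. Choose epi-splines $s_l$, with pieces $P_{l,k}$, such that $\hat{\mathsf d}_1(s_l,\iota_{A_l})<\varepsilon$.

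Fix $a\in A$. By (1), there are points $w_l\in\mathbb B(a+3\varepsilon u_l,\varepsilon)\subset\mathbb B_1$ with $s_l(w_l)<1$. For $j\ne l$, the ball $\mathbb B(w_l,\varepsilon)$ misses $A_j$, so $s_j(w_l)>1$. Let $k(l)$ be a cell attaining the minimum that defines $s_l(w_l)$. Then

$$P_{l,k(l)}(w_l)<1<P_{j,k(l)}(w_l)\quad\text{for }j\ne l.$$

Two of the $N+1$ indices, say $l<j$, have $k(l)=k(j)=k$. The polynomial $P_{l,k}-P_{j,k}$ is negative at $w_l$ and positive at $w_j$. It is therefore nonzero and has a zero in $\mathbb B(a,4\varepsilon)$.

Let $F$ be the product of all nonzero differences $P_{l,k}-P_{j,k}$ with $l<j$. Its degree is at most $mN^2(N+1)/2\le mN^3$, and every point of $\mathbb B_{1/2}$ is within $13\varepsilon$ of one of its zeros. Lemma 4.2 gives $13\varepsilon\ge c_0/(mN^3)$. We may take $c=\min\{1/8,c_0/13\}$. $\square$

**4.4 Theorem** (rate in infinite dimensions) *If $X$ is infinite-dimensional and has a separating polynomial, there are $c,C>0$, depending on $X$, such that*

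$$c/m\le E_m(X)\le C/m\quad\text{for all }m\ge1.$$

**Proof.** The lower bound is Theorem 4.3 with $N=1$. For the upper bound, take a system from Lemma 3.4 and set $C_1=4r+64bK+\kappa$. If $m\ge C_1$, put $\varepsilon=C_1/m$. Theorem 3.5 with $N=1$ gives a $j$-interpolating $\varepsilon$-net with $4j+\kappa\le m$. Lemmas 4.1 and 2.1, with $\delta\to0$, yield $E_m(X)\le C_1/m$. If $m<C_1$, then $E_m(X)\le2\le2C_1/m$. $\square$

No separability is needed. The constant $C$ is the same for all infinite-dimensional Hilbert spaces, since they have $q=\kappa=2$ and $K=1$. The next result shows that no common constant exists for finite-dimensional ones.

**4.5 Theorem** (rate in finite dimensions) *If $\dim X=n<\infty$, then*

$$\tfrac1{3000}\min\{1,n/m\}\le E_m(X)\le36\min\{1,n/m\}\quad\text{for all }m\ge1.$$

**Proof.** The lower bound is proved in the appendix. For the upper bound, we may assume that $\varepsilon:=18n/m\le1$, since $E_m(X)\le2$. Take an $\varepsilon$-net $x_1,\dots,x_M$ with $M\le(3/\varepsilon)^n$, and let $j=\lceil3n/\varepsilon\rceil$. Then

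$$\dim\text{poly}_j(X)=\binom{n+j}{n}\ge(j/n)^n\ge M.$$

Choose $a_i\in\mathbb B(x_i,\varepsilon)$ successively as follows. Some nonzero polynomial in $\text{poly}_j(X)$ vanishes at $a_1,\dots,a_{i-1}$, and we take $a_i$ outside its zero set. The evaluations at $a_1,\dots,a_M$ are then linearly independent, so these points form a $j$-interpolating $2\varepsilon$-net. Since $4j+2\le m$, Lemmas 4.1 and 2.1 give $E_m(X)\le2\varepsilon$. $\square$

There is no conflict between the two theorems. A polynomial on $\ell_2$ need not remain a good approximation when restricted to a subspace, because the points where it is small may lie slightly outside that subspace.

**4.6 Theorem** (density of polynomials) *The continuous polynomials on a real Banach space $X$ are dense in $(\text{lsc-fcns}(X),\mathsf d)$ if and only if $X$ has a separating polynomial.*

**Proof.** Sufficiency follows from Theorems 4.4 and 4.5 by the dilation argument of Section 2. Conversely, density gives a polynomial $P$ with $\hat{\mathsf d}_1(P,\iota_{\{0\}})<1/4$. Then $P(w)<1/2$ for some $w\in\mathbb B_{1/4}$, and $P>1$ on $\mathbb B_1\setminus\mathbb B_{1/4}$. The polynomial $x\mapsto P(w+2x/3)-P(w)$ vanishes at $0$ and exceeds $1/2$ on the unit sphere. $\square$

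Property (b) holds on all of $X$, so the approximating problems can be taken to be unconstrained. Write $\gamma\text{-argmin}\,f=\{x:f(x)\le\inf f+\gamma\}$.

**4.7 Corollary** (solution estimates) *Suppose that $X$ is infinite-dimensional and has a separating polynomial. There is $C>0$ with the following property. Let $m\ge C$ and $\delta>0$, and let $f\in\text{lsc-fcns}(X)$ satisfy $f=\infty$ outside $\mathbb B_1$ and $\inf f\in[-1,0]$. Then some $P\in\text{poly}_m(X)$ has $|\inf P-\inf f|\le\delta$ and*

$$\operatorname{dist}\big(x,(\gamma+\delta)\text{-argmin}\,f\big)\le C/m\quad\text{for all }\gamma\in[0,1],\ x\in\gamma\text{-argmin}\,P.$$

**Proof.** Take $C=2C_1$ and the $\varepsilon$-net $A$, with $\varepsilon=C_1/m$, from the proof of Theorem 4.4. Let $P$ $\delta'$-fit the function $v$ of Lemma 2.1, where $\delta'=\min\{\delta/2,\varepsilon\}$. Since $\inf_Av=\inf f$, properties (a) and (b) give $\inf f-\delta'\le\inf P\le\inf f$.

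If $x\in\gamma\text{-argmin}\,P$, then $P(x)\le1$. Hence some $a\in A\cap\mathbb B(x,\delta')$ has $v(a)\le\inf f+\gamma+\delta'<2$. The ball $\mathbb B(a,\varepsilon)$ therefore meets $(\gamma+\delta)\text{-argmin}\,f$. $\square$

One feature of [15, Theorem 5.5] cannot be kept. The approximations there eventually lie below $f$ when $f$ is bounded. For bounded, uniformly continuous $f$, (1) shows that aw-convergence from below is uniform on balls. By [14], this is impossible in general for polynomials on $\ell_2$.

## 5 Epi-Splines of Bounded Order

With several cells, the partition can take over the role of the penalty, and no separating polynomial is needed.

**5.1 Proposition** (partitions from nets) *If an $\varepsilon$-net, with $\varepsilon\le1$, is a union of $N$ sets that are $m$-interpolating, then $E_{m,N+1}(X)\le3\varepsilon$.*

**Proof.** A maximal $\varepsilon$-separated subset $A$ of the net is a $2\varepsilon$-net. It is a disjoint union of $m$-interpolating sets $A_1,\dots,A_N$. For $v:A\to[-1,2]$, let $P_k=\sum_{a\in A_k}v(a)L_a$, using the family that belongs to $A_k$. These polynomials have a Lipschitz constant $\Lambda\ge1$ on $A+\mathbb B_1$ that does not depend on $v$.

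Let $R_k$ be the union of the open balls of radius $\varepsilon/(4\Lambda)$ centered in $A_k$. By separation, $\operatorname{cl}R_k$ is the union of the corresponding closed balls. Let $R_0$ be the complement of all these closed balls, and put $P_0\equiv2$. This partition does not depend on $v$, and the epi-spline with pieces $P_0,\dots,P_N$ $(\varepsilon/4)$-fits $v$. Lemma 2.1 completes the proof. $\square$

**5.2 Theorem** (rate for epi-splines) *If $X$ has a $q$-system with constant $K$, there is $C=C(q,K)$ such that*

$$E_{m,N}(X)\le\frac{C}{mN^{1/q}}\quad\text{for all integers }m\ge q,\ N\ge2.$$

**Proof.** In the notation of Theorem 3.5, let

$$\varepsilon=\frac{32bK}{(m-r+1)(N-1)^{1/q}}.$$

If $\varepsilon\le1$, that theorem with $N-1$ sets gives an integer degree of at most $r+(m-r+1)/2<m+1$. Proposition 5.1 then yields $E_{m,N}(X)\le3\varepsilon$. This inequality is trivial for $\varepsilon>1$. It remains to note that $m-r+1\ge m/r$ and $N-1\ge N/2$. $\square$

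On an infinite-dimensional Hilbert space, we obtain

$$\frac{c}{mN^3}\le E_{m,N}(X)\le\frac{C}{m\sqrt N}\quad\text{for }m,N\ge2.$$

The dependence on $m$ is sharp for each $N$. We have not determined the optimal exponent of $N$.

We next find the least order that gives density. The proof uses two known ideas from the theory of polynomials on spaces with bases: the relation between separability and norms on tails, and the estimation of block diagonals by averaging; see [1, 5, 6]. We include the arguments.

**5.3 Theorem** (least order for density) *Suppose that $X$ is infinite-dimensional and has an unconditional basis, and let $m\ge0$. The following are equivalent:*

(i) *$E_{m,N}(X)\to0$ as $N\to\infty$;*

(ii) *for some sequence of partitions, $\bigcup_\nu\text{e-spl}_m(\mathcal R^\nu)$ is dense in $(\text{lsc-fcns}(X),\mathsf d)$;*

(iii) *$\text{poly}_m(X)$ is not separable.*

**Proof.** That (i) implies (ii) follows by dilation.

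Suppose that (iii) fails. Convergence of the pieces in $\text{poly}_m(X)$ implies uniform convergence of the epi-splines on balls, and hence aw-convergence. Every union as in (ii) is therefore separable. However, $\mathbb B_1$ contains an infinite $1$-separated set, and the indicators of its uncountably many nonempty subsets have mutual aw-distances at least $e^{-1}$. Thus (ii) fails.

Now assume (iii). Let $b_i^*$ be the coordinate functionals of the basis and $T_n$ the projection that deletes the first $n$ coordinates. If $F$ is homogeneous of degree $j\ge1$, expanding its multilinear form gives

$$F-F\circ T_n=\sum_{i\le n}b_i^*F_i\quad\text{with }F_i\in\text{poly}_{j-1}(X).$$

If $F\circ T_n\to0$ in norm for every such $F$ with $j\le m$, induction on $j$ would make $\text{poly}_m(X)$ separable. Hence this fails for some homogeneous $F$ of degree $j\in\{1,\dots,m\}$. After truncating and rescaling, we find $u_1,u_2,\ldots\in\mathbb B_1$ with disjoint finite supports and $\inf_n|F(u_n)|>0$.

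Let $\Pi_n$ be the coordinate projection onto the support of $u_n$, and set $\varphi_n=F\circ\Pi_n/F(u_n)$. We claim that, for some $K$,

$$\sum_n|\varphi_n(x)|\le K\|x\|^j\quad\text{for all }x\in X. \tag{4}$$

Let $\check F$ be the symmetric multilinear form of $F$. For fixed signs $\theta_n$ and independent uniform random signs $\xi_n^l$, with $n$ in a finite range,

$$\sum_n\theta_nF(\Pi_nx)=\mathbb E\,\check F\Big(\sum_n\xi^1_n\Pi_nx,\ \dots,\ \sum_n\xi_n^{j-1}\Pi_nx,\ \sum_n\theta_n\xi_n^1\cdots\xi_n^{j-1}\Pi_nx\Big).$$

By unconditionality, each argument has norm at most a constant times $\|x\|$. This proves (4).

Split $\mathbb N$ into $N$ infinite classes, and put $\varepsilon=(2K/N)^{1/j}$. Let $D$ be a countable dense subset of $\mathbb B_1$ consisting of finitely supported vectors. For $x\in D$, choose a class $J(x)$ with $\sum_{n\in J(x)}|\varphi_n(x)|\le K/N$. Then choose $\lambda(x)\in J(x)$, injectively, with $\Pi_{\lambda(x)}x=0$.

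The points $a(x)=x+\varepsilon u_{\lambda(x)}$ form a $2\varepsilon$-net. The summable family $Q_x=\varepsilon^{-j}\varphi_{\lambda(x)}$ satisfies $Q_{x'}(a(x'))=1$ and

$$\sum_{x\ne x',\ J(x)=J(x')}|Q_x(a(x'))|\le\varepsilon^{-j}\sum_{n\in J(x')}|\varphi_n(x')|\le\tfrac12 .$$

Lemma 3.2 and Proposition 5.1 give $E_{m,N+1}(X)\le6\varepsilon$ for large $N$, which proves (i). $\square$

**5.4 Corollary** (classical spaces) *The conditions of Theorem 5.3 hold on $\ell_p$, $1\le p<\infty$, exactly when $m\ge p$. They hold on $L_p[0,1]$, $1<p<\infty$, exactly when $m\ge2$. On $c_0$ they hold for no $m$.*

**Proof.** On $\ell_p$, the polynomials $\sum_{i\in S}x_i^{\lceil p\rceil}$, $S\subset\mathbb N$, are $1$-separated, so (iii) holds for $m\ge p$. Conversely, if (iii) holds, then (4) at $x=u_1+\dots+u_n$ gives $n\le Kn^{j/p}$ for all $n$. Hence $m\ge j\ge p$. On $c_0$, the same choice gives $n\le K$ for all $n$, which is impossible.

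The space $L_p[0,1]$ has an unconditional basis and a separable dual, so (iii) fails for $m\le1$. It has a complemented copy of $\ell_2$, so (iii) holds for $m\ge2$. $\square$

The cells in Proposition 5.1 are unions of small balls. On $\ell_2$, much simpler cells suffice if the order is raised from two to four.

**5.5 Theorem** (convex cells) *Let $X=\ell_2$. There is a sequence of partitions with convex cells for which $\bigcup_\nu\text{e-spl}_m(\mathcal R^\nu)$ is dense in $(\text{lsc-fcns}(X),\mathsf d)$ if and only if $m\ge4$. In that case, each partition can be formed by finitely many parallel hyperplanes.*

**Proof.** Let $e_0,e_1,\ldots$ be the unit vectors, $\varepsilon\in(0,1]$, and $J=\lceil\varepsilon^{-2}\rceil$. Split the positive indices into infinite classes $I_1,\dots,I_J$. For each $x$ in a countable dense subset of $\mathbb B_1$, choose $j$ such that the restriction of $x$ to $I_j$ has norm at most $\varepsilon$. Replace this restriction by $\varepsilon e_{\lambda(x)}$, where $\lambda(x)\in I_j$ and $\lambda$ is injective. Also replace $x_0$ by a nearest number $n\varepsilon/J$ with $n\equiv j\pmod J$. The resulting points $a(x)$ form a $3\varepsilon$-net $A$.

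Let $A_n$ consist of the points of $A$ with zeroth coordinate $n\varepsilon/J$. Only finitely many $A_n$ are nonempty. On each, the linear functions $L_{a(x)}(z)=z_{\lambda(x)}/\varepsilon$ take the values required in Definition 3.1, and their squares are summable. By Lemma 4.1, any $v:A_n\to[-1,2]$ is $\delta$-fitted by a polynomial of degree at most four.

Separate the nonempty $A_n$ strictly by hyperplanes orthogonal to $e_0$, and use these polynomials as pieces. Then any $v:A\to[-1,2]$ is $\delta$-fitted by an epi-spline of order four on this partition. Lemma 2.1 and dilation give density.

For necessity, let $f$ be the indicator of $\{e_n/2:n\ge0\}$ and let $\eta=1/20$. Suppose that an epi-spline $s$ of order three, with nonempty convex cells, has $\hat{\mathsf d}_1(s,f)<\eta$.

Separate each pair of cells by a closed hyperplane. Let $Y$ be the intersection of the kernels of the defining functionals, a subspace of finite codimension. Let $W_k$ be the intersection of the open half-spaces that separate $R_k$ from the other cells. It contains $R_k$ and misses the closures of the other cells. Thus $\operatorname{cl}R_k=\operatorname{cl}W_k$, and this set is invariant under translation by $Y$.

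By (1), there are $w_n\in\mathbb B(e_n/2,\eta)$ with $s(w_n)\le1/2$. Along a subsequence, they lie in one set $\operatorname{cl}R_k$, satisfy $s(w_n)=P_k(w_n)$, and converge weakly to a point $x$. Then $x\in\mathbb B_\eta\cap\operatorname{cl}R_k$, and (1) gives $P_k(x)\ge s(x)>1$. Let $v_n$ be the orthogonal projection of $w_n-x$ onto $Y$. Then $v_n\to0$ weakly and $\|w_n-x-v_n\|\to0$.

The expression

$$P_k(x+v_n+v_l)-P_k(x+v_n)-P_k(x+v_l)+P_k(x)$$

equals $B(v_n,v_l)+T(v_n,v_n,v_l)+T(v_n,v_l,v_l)$ for bounded multilinear forms $B$ and $T$. Pass to a subsequence along which the functionals $T(\cdot,v_l,v_l)$ converge weakly. The expression then tends to zero when first $l\to\infty$ and then $n\to\infty$.

For suitable large $n<l$, the point $z=x+v_n+v_l\in\operatorname{cl}R_k$ therefore satisfies

$$s(z)\le P_k(z)\le1,\qquad\|z-(e_n+e_l)/2\|\le4\eta .$$

Hence $z\in\mathbb B_1$, while $f=\infty$ on $\mathbb B(z,\eta)$. This contradicts (1). $\square$

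## Appendix

**Proof of Lemma 3.4.** Composing $\pi$ with a smooth cutoff gives a bump function on $X$ with Lipschitz derivative. A space with such a bump is superreflexive [4, Chapter V], and then so is its dual. We use the following theorem of James [9]. In a superreflexive space there are $C$ and $t>1$ such that every normalized basic sequence with basis constant at most $2$ satisfies

$$\Big\|\sum c_iz_i\Big\|\le C\Big(\sum|c_i|^t\Big)^{1/t}.$$

There is a normalized family $\{z_\alpha\}_{\alpha<\operatorname{dens}X}$ in $X^*$ whose increasing subsequences are basic with constant at most $2$. For separable $X$ this is Mazur's theorem. Otherwise, suppose that $z_\beta$, $\beta<\alpha$, have been chosen. Take a set of fewer than $\operatorname{dens}X$ unit vectors of $X$ that norms their span, and a unit functional $z_\alpha$ that vanishes on this set. Then $\|z+cz_\alpha\|\ge\|z\|$ for all $z$ in that span and all $c$, as required.

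James's estimate and duality give $(\sum_\alpha|z_\alpha(x)|^q)^{1/q}\le C\|x\|$ with $q=t/(t-1)$. The coordinate functionals on the span of the $z_\alpha$ have norm at most $4$. By the Hahn-Banach theorem and reflexivity, they are represented by vectors $u_\alpha\in\mathbb B_4$. Take $e_\alpha=u_\alpha/4$ and $y_\alpha=4z_\alpha$. $\square$

**Proof of Lemma 4.2.** Let $\Omega=\{\pi\le1\}\subset\mathbb B_1$, and choose $r_0\in(0,1)$ with $\pi\le1/2$ on $\mathbb B_{r_0}$. Chebyshev's growth estimate on lines through the origin gives

$$\sup\nolimits_{\mathbb B_1}|F|\le(2/r_0)^m\sup\nolimits_{\mathbb B_{r_0}}|F|.$$

Hence $H=F\,(1-\pi)^m$ satisfies

$$S:=\sup\nolimits_\Omega|H|\ge(r_0/4)^m\sup\nolimits_{\mathbb B_1}|F|>0.$$

Choose $x\in\Omega$ with $|H(x)|\ge S/2$. Then $1-\pi(x)\ge r_0/8$. Since $\pi$ is Lipschitz on $\mathbb B_2$, we have $\mathbb B(x,r_1)\subset\Omega$ for some $r_1>0$ that depends only on $\pi$ and $r_0$.

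For a unit vector $u$, the polynomial $g(t)=H(x+tu)$ has degree at most $(\kappa+1)m$ and is bounded by $S$ on $[-r_1,r_1]$. Bernstein's inequality gives $|g'(t)|\le2(\kappa+1)mS/r_1$ for $|t|\le r_1/2$. Thus $g(t)\ne0$ for $|t|\le r_1/(5(\kappa+1)m)$.

This gives a zero-free ball for $F$ centered in $\mathbb B_1$. Applying it to $F(\cdot/2)$ proves the lemma with $c_0=r_1/(10(\kappa+1))$. $\square$

**Proof of the lower bound in Theorem 4.5.** We count connected components in coefficient space, following the method of Warren [21]. Let $m\ge2$, $\varepsilon>E_m(X)$, and $u=1/\varepsilon$. We show that

$$u\le1000(1+m/n). \tag{5}$$

This implies the bound, including the case $m=1$ because $E_1(X)\ge E_2(X)$. We may assume that $u\ge64$ and $m\le nu$.

Let $a_1,\dots,a_M$ be a maximal $6\varepsilon$-separated subset of $\mathbb B_{1/2}$. Comparison of volumes gives $(u/12)^n\le M\le u^n$. A maximal $1/2$-separated subset $Y$ of $\mathbb B_1$ has at most $5^n$ points, and its convex hull contains $\mathbb B_{1/2}$. The polytopes $K_i=a_i+2\varepsilon\operatorname{conv}Y$ therefore satisfy

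$$\mathbb B(a_i,\varepsilon)\subset K_i\subset\mathbb B(a_i,2\varepsilon).$$

Each has at most $5^{n(n+1)}$ nonempty faces, counting $K_i$ itself. Define the continuous functions $\mu_i(P)=\min_{K_i}P$ on $\text{poly}_m(X)$.

Put $T=\lfloor u/8\rfloor$. For $v\in\{0,\dots,T\}^M$, let $f_v(a_i)=4\varepsilon v_i$ and $f_v=\infty$ elsewhere. Choose $P_v\in\text{poly}_m(X)$ with $\hat{\mathsf d}_1(P_v,f_v)<\varepsilon$. Applying (1) at $a_i$, and its counterpart at a minimizer of $P_v$ over $K_i$, gives $|\mu_i(P_v)-4\varepsilon v_i|\le\varepsilon$. Hence the open sets

$$U_v=\{P:\ |\mu_i(P)-4\varepsilon v_i|<2\varepsilon\ \text{ for all }i\}$$

are nonempty.

Let $L$ be the affine hull of a face, with dimension $j$. There is a nonzero polynomial $G_L$ on $\text{poly}_m(X)$, of degree at most $(n+1)m^n$, that vanishes at $P$ whenever $P|_L$ has a critical point with value $0$. For $j=0$ it is an evaluation. For $j\ge1$ it is the discriminant of the degree-$m$ homogenization of $P|_L$, which has degree $(j+1)(m-1)^j$ [7, Chapter 13].

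Let $G(P)$ be the product of $G_L(P-4\varepsilon(t+1/2))$ over all faces of all $K_i$ and all $t=0,\dots,T-1$. Then $G\not\equiv0$, and

$$\deg G\le\Delta:=u^n\cdot5^{n(n+1)}\cdot u\cdot(n+1)(nu)^n.$$

A minimizer of $P$ over $K_i$ lies in the relative interior of a face and is a critical point of $P$ on the affine hull of that face. Thus no $\mu_i$ takes any of the values $4\varepsilon(t+1/2)$ on $\{G\ne0\}$. Every $U_v$ meets $\{G\ne0\}$, and no connected component of this set meets two of the $U_v$.

Set $D=\binom{n+m}{n}$. The set $\{G\ne0\}$ is homeomorphic to $\{(P,z):zG(P)=1\}\subset\mathbb R^{D+1}$. By Milnor [13], a real variety in $\mathbb R^{D+1}$ defined by equations of degree at most $k$ has at most $k(2k-1)^D$ components. Consequently,

$$(T+1)^M\le(3\Delta)^{2D}.$$

Since $u\ge64$, we have $T+1\ge\sqrt u$ and $\log(3\Delta)\le7n^2\log u$. Hence $M\le28n^2D$. Taking $n$th roots, and using $D^{1/n}\le e(1+m/n)$ and $(28n^2)^{1/n}\le28$, gives $u/12\le28e(1+m/n)$. This proves (5). $\square$

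## References

[1] R. M. Aron and J. Globevnik. Analytic functions on $c_0$. *Revista Matemática de la Universidad Complutense de Madrid*, 2:27–33, 1989.

[2] H. Attouch and R. J-B Wets. Quantitative stability of variational systems: I. The epigraphical distance. *Transactions of the American Mathematical Society*, 328:695–729, 1991.

[3] D. Azagra, R. Fry, and L. Keener. Real analytic approximation of Lipschitz functions on Hilbert space and other Banach spaces. *J. Functional Analysis*, 262:124–166, 2012.

[4] R. Deville, G. Godefroy, and V. Zizler. *Smoothness and Renormings in Banach Spaces*. Longman, 1993.

[5] V. Dimant and R. Gonzalo. Block diagonal polynomials. *Transactions of the American Mathematical Society*, 353:733–747, 2001.

[6] S. Dineen. *Complex Analysis on Infinite Dimensional Spaces*. Springer, 1999.

[7] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

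[8] A. Glazyrin, R. Karasev, and A. Polyanskii. Covering by planks and avoiding zeros of polynomials. arXiv:2112.05382.

[9] R. C. James. Super-reflexive spaces with bases. *Pacific J. Mathematics*, 41:409–419, 1972.

[10] M. Jones. Sublevel set approximation in the Hausdorff and volume metric with application to path planning and obstacle avoidance. arXiv:2303.06778.

[11] V. Kadets. Weak cluster points of a sequence and coverings by cylinders. arXiv:math/0312131.

[12] J. Kurzweil. On approximation in real Banach spaces. *Studia Mathematica*, 14:214–231, 1954.

[13] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

[14] A. S. Nemirovskii and S. M. Semenov. On polynomial approximation of functions on Hilbert space. *Mathematics of the USSR-Sbornik*, 21:255–277, 1973.

[15] J. O. Royset. Approximations and solution estimates in optimization. *Mathematical Programming*, 170:479–506, 2018. Statement numbers refer to the preprint of April 6, 2016.

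[16] J. O. Royset. Approximations of semicontinuous functions with applications to stochastic optimization and statistical estimation. arXiv:1709.06730.

[17] J. O. Royset. Stability and error analysis for optimization and generalized equations. arXiv:1903.08754.

[18] J. O. Royset and R. J-B Wets. Multivariate epi-splines and evolving function identification problems. *Set-Valued and Variational Analysis*, 24:517–545, 2016.

[19] B. Sendov. *Hausdorff Approximations*. Kluwer, 1990.

[20] Z. Wang. Whitney-type real-analytic approximation on Banach spaces I: The $C^0$ and $C^1$ cases. arXiv:2611.12181.

[21] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.
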